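# ROUND AND REPEAT: HOW LONG CAN A CHAIN OF GAUSSIAN STUDENTS KEEP IMPROVING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model trained only on synthetic data can be closer to the truth than the model that generated those data. How many times in a row can this happen? We study chains of centered Gaussian models in dimension $d\ge2$. The teacher is the maximum likelihood estimator (MLE) from $n$ real Gaussian samples, where $n/d$ exceeds an absolute constant. Each of $L$ students sees only $N$ samples from its predecessor, and must improve on it in expected Kullback–Leibler (KL) divergence for every true covariance. Rescaled MLE students need $N$ to grow linearly in $L$. We prove that, over all estimators, the sample complexity is
$$\Theta\Big(\frac{n^2}{d}\Big(1+\frac{\ln L}{d^2}\Big)\Big).$$
When $d$ and $n/d$ both diverge, we also find a sharp transition and an exact exponent. At $N\sim\lambda\cdot3n^2/(4d)$, the longest improving chain has exactly one student if $1<\lambda<2$. It has $\exp\big((\lambda-2-\ln(\lambda-1)+o(1))d^2/4\big)$ students if $2<\lambda\le3$. Our students round their precision matrices, without bias, to an error-correcting codebook. The construction is existential, and the exact exponent for $\lambda>3$ remains open.

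## 1 INTRODUCTION

Generative models are increasingly trained on the output of earlier models. Each generation adds sampling error, and the accumulated error can cause model collapse (Shumailov et al., 2024). If no real data are retained, the usual remedy is a rapidly growing sample size (Xu et al., 2025).

*To Bias or Not to Bias* (Anonymous, 2026) asks for more than stability. It shows that a Gaussian student who inflates its sample covariance beats an MLE teacher once it has about $n^2/d$ synthetic samples. It then considers chains in which every student beats its predecessor, and describes their cost as exponential in the length. Precisely, its Theorem 3 uses a budget of order $\frac{(1+\rho)^L-1}{\rho}\cdot\frac{n^2}{d}$ for $L$ students, where $\rho>0$ is a margin parameter. As $\rho\to0$ this becomes $Ln^2/d$, and its Theorem 4 implies that rescaled MLEs can do no better. The benchmark is therefore linear growth.

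> **Research Question.** If students may use any estimator of the covariance, how many consecutive improvements can a given synthetic budget support?

We work in the same Gaussian model, with $d\ge2$ and $n/d$ above an absolute constant, and prove three results.

1. **Sufficient Conditions.** A budget logarithmic in $L$ supports $L$ strict improvements, simultaneously for all true covariances.
2. **Necessary Conditions.** The dependence on $n$, $d$ and $L$ is optimal up to an absolute constant, even if the students only have to be no worse than the original teacher.
3. **Exact Lifetime.** As $d,n/d\to\infty$, the maximal length jumps from one to $e^{\Theta(d^2)}$ at $N\sim\frac32n^2/d$. We determine the exponent for budgets up to $\frac94n^2/d$.

**Relation to prior work.** Logarithmic block lengths are known for discrete line networks (Niesen et al., 2007) and for iterated learning over finitely many hypotheses (Chazelle & Wang, 2017). For Gaussian chains, the latter work uses superlinear sample sizes. In our problem the parameter is continuous and unbounded, and every intermediate model must itself be accurate. Discretization must therefore be paid for out of the small gain available over the MLE. Our exponent has the form of Poltyrev's (1994) exponent for unconstrained Gaussian channels. We show that it limits all chains, including those that use no code.

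**Outline.** § 2 states the sample complexity, § 3 states the exact lifetime, and § 4 concludes. Further related work and all proofs are in the appendix.

## 2 Sample Complexity of Progressive Improvement

Write
$$D(A\|A'):=\mathsf{KL}\big(\mathcal N(0,A)\,\|\,\mathcal N(0,A')\big)=\tfrac12\big[\operatorname{tr}(A'^{-1}A)-\ln\det(A'^{-1}A)-d\big].$$

> **Assumption 1** (Data and teacher). The real data are $n$ i.i.d. samples from $\mathcal N(0,\Sigma_*)$, with $\Sigma_*\in\mathbb S^d_{++}$ unknown. The teacher $\Sigma_0$ is their sample second moment.

> **Hypothesis 1** (Gaussian students). For $k=1,\dots,L$, student $k$ receives $N$ fresh samples from $\mathcal N(0,\Sigma_{k-1})$ and outputs $\Sigma_k\in\mathbb S^d_{++}$. Its rule is any measurable estimator. The rule may depend on $(d,n,N,L,k)$ and use private randomness.

Students have no access to real data, to earlier generations, or to a shared random seed.

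> **Definition 1.** Let $R_k:=\mathbb E\,D(\Sigma_*\|\Sigma_k)$. A chain is *progressive* if $R_0>R_1>\dots>R_L$ for every $\Sigma_*$. It is *safe* if $R_k\le R_0$ for every $k$ and every $\Sigma_*$.

Every progressive chain is safe. We construct progressive chains (§ C) and prove impossibility for safe ones (§ D).

**Theorem 1** (Logarithmic sample complexity). *There are absolute constants $C_0,C,c>0$ such that, under Assumption 1 and Hypothesis 1, the following hold for all $d\ge2$, $n\ge C_0d$ and $L\ge1$.*

1. ***Necessary budget.*** *Every safe chain of length $L$ has*
$$N\ge c\,\frac{n^2}{d}\Big(1+\frac{\ln L}{d^2}\Big).$$
2. ***Sufficient budget.*** *If $N\ge C\frac{n^2}{d}\big(1+\frac{\ln L}{d^2}\big)$, there is a chain of length $L$ with*
$$R_{k-1}-R_k\ge\frac{c\,d^3}{n^2L}\qquad\text{for all }k\text{ and }\Sigma_*.$$

**Remarks.** Up to a constant factor, the budget needed by one student supports $e^{d^2}$ generations. One part of the *No Free Bootstrapping* principle of Anonymous (2026) does survive for general estimators. A chain cannot finish ahead of the best single student with the same budget, because that student can simulate the chain.

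## 3 The Lifetime of a Chain

Let $L^*$ be the largest length of a progressive chain with budget $N$.

**Theorem 2** (Exact lifetime). *Under Assumption 1 and Hypothesis 1, suppose that*
$$d\to\infty,\qquad \frac nd\to\infty,\qquad \frac{N}{3n^2/(4d)}\to\lambda\in(1,\infty).$$

1. ***One student.*** *If $1<\lambda<2$, then eventually $L^*=1$.*
2. ***Exponentially many students.*** *If $2<\lambda\le3$, then*
$$\frac{\ln L^*}{d^2}\to\frac{\lambda-2-\ln(\lambda-1)}4.\tag{1}$$
3. ***Larger budgets.*** *If $\lambda>3$, the right side of (1) bounds $\limsup d^{-2}\ln L^*$ from above.*

*The same statements hold for the largest length of a safe chain.*

**Remarks.** For every fixed $L\ge2$, the threshold is the same, $N\sim\frac32n^2/d$. At $N\sim\frac94n^2/d$, rescaled MLEs support two students. The optimum is $\exp\big((1-\ln2+o(1))d^2/4\big)$.

The proof follows a simple accounting. Measure risk in units of $d(d+1)/(4N)$, the sampling error of one generation. About $\lambda$ units can be gained over the teacher, and the first synthetic sample uses up one. The first student spends most of the remaining $\lambda-1$ units rounding its estimate to a codebook. If $\lambda-1>1$, this codebook can be coarse enough for later students to identify the codeword. Each of them then releases a small reserved gain by adjusting a scalar.

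For the converse, a martingale argument finds a generation whose sampling noise barely affects the final model. If the chain is too long, that generation can be given a much noisier sample without changing the outcome. A volume bound shows that such a sample carries too little information.

## 4 Conclusions

For centered Gaussian chains with $d\ge2$ and $n\ge C_0d$, the cost of improving at every stage is logarithmic in the length. When $d,n/d\to\infty$, it has a sharp threshold and, for $2<\lambda\le3$, an exact exponent. These results concern expected risk and Gaussian outputs. We do not give an efficient decoder, and we do not determine the exponent for $\lambda>3$.

## A Related works

**Iterative retraining.** Suresh et al. (2024) quantify collapse under maximum likelihood. Xu et al. (2025) analyze sample schedules under assumptions on the estimator's bias and concentration. Turgeman & Tirer (2026) allow a vanishing fraction of real data. Here we optimize over the estimators in a purely synthetic chain.

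**Coding and relaying.** Polyanskiy & Wu (2016) study information loss along power-constrained Gaussian relays, where nonlinear rules greatly outperform linear ones. Quantizing a state so that a later observer can decode it appears in the vector Witsenhausen problem (Grover & Sahai, 2010). Erez et al. (2005) construct Euclidean lattices that are good for both quantization and decoding. Poltyrev's bounds at volume-to-noise ratio $z$ agree for $1\le z\le2$, which corresponds to our range $2\le\lambda\le3$.

**Borrowed techniques.** The one-student baseline and the use of nearly invariant priors follow James & Stein (1961) and Kiefer (1957). Unbiased rounding is a KL version of dual quantization (Pagès & Wilbertz, 2012). Füredi & Kang (2008) use the local lemma to construct coverings. Replacing a channel by a noisier one is the classical route to sphere-packing bounds. Releasing a gain gradually through scalars comes from Theorem 3 of Anonymous (2026).

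## B Notation and two lemmas

Throughout, $d\ge2$ and
$$p:=\frac{d(d+1)}2,\qquad h(x):=x-1-\ln x,\qquad G:=\frac{d(d+1)(2d+1)}{6n^2}\in\Big[\frac{d^3}{3n^2},\frac{d^3}{n^2}\Big].$$
The absolute constants $C,c$ may change from line to line, and $C_0$ is chosen last. The divergence $D$ is invariant under congruence and satisfies
$$D(A\|A'')=D(A\|A')+D(A'\|A'')+\tfrac12\operatorname{tr}\big[(A-A')(A''^{-1}-A'^{-1})\big].\tag{2}$$

The measure $d\mu(S)=(\det S)^{-(d+1)/2}dS$ is invariant under congruence and inversion. Since $D(A\|S)=D(S^{-1}\|A^{-1})$, the quantity
$$V(t):=\mu\{S:D(S\|A)\le t\}=\mu\{S:D(A\|S)\le t\}$$
does not depend on $A$.

For real $M>d$, let $\mathcal W_M(A)$ be the law with $\mu$-density $e^{-MD(S\|A)}/Z(M)$. This is the Wishart law with $M$ degrees of freedom and mean $A$. Let $u_M$ denote $D(S\|A)$ under this law.

Let $S_k\sim\mathcal W_N(\Sigma_{k-1})$ be the sample second moment seen by student $k$. By sufficiency, we may regard $\Sigma_k$ as a randomized function of $S_k$. Finally, put
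$$\varrho(A,A')^2:=\tfrac12\ln\det\tfrac{A+A'}2-\tfrac14\ln\det(AA').$$
Sra (2016) proved that $\varrho$ is a metric on $\mathbb S^d_{++}$. The next two lemmas are proved in § E.

**Lemma 1** (Wishart geometry).

*(a) For $d<M\le M'$,*
$$\Big(\frac{M'}M\Big)^{p/2}\le\frac{Z(M)}{Z(M')}\le\Big(\frac{M'-d}{M-d}\Big)^{p/2},\qquad \frac p{2M}\le\mathbb Eu_M\le\frac p{2(M-d)}.$$
*Moreover, $e^{-ph(z)/2}$ bounds $\mathbb P\big(u_M\ge\frac{zp}{2(M-d)}\big)$ for $z\ge1$, and $\mathbb P\big(u_M\le\frac{zp}{2M}\big)$ for $0<z\le1$.*

*(b) $V$ is continuous, and $V(t)\le(t/t')^{(p-d)/2}V(t')$ for $t\le t'$.*

*(c) For every $S$, $\varrho(A,A')^2\le\frac12[D(S\|A)+D(S\|A')]$. For $0<a\le b\le d/8$,*
$$\mu\{S:\varrho(A,S)^2\le b\}\le(200b/a)^{p/2}V(a).$$

*(d) Suppose $D(A\|A')\le a$ and $D(A'\|A'')\le b$. Then*
$$\|A^{1/2}A'^{-1}A^{1/2}-I\|_F\le2\sqrt a+4a,\qquad D(A'\|A)\le a\max\{1,\operatorname{tr}(A^{-1}A')\},$$
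$$D(A\|A'')\le a+b+2(\sqrt a+2a)(\sqrt b+2b).$$
*The last bound is at most $16d(a+b)$ when $\min\{a,b\}\le d$.*

Let $\theta$ and $U$ be the lower Cholesky factors of $\Sigma_*$ and $S_1$. Then $U=\theta B$ with $B=B_0B_1$, where $B_0,B_1$ are the Cholesky factors of independent $\mathcal W_n(I)$ and $\mathcal W_N(I)$ matrices. Define
$$\Lambda:=\mathbb E[B^{-1}B^{-\top}],\qquad Y:=U\Lambda U^\top.$$

**Lemma 2** (One-student baseline). *Let $N\ge n\ge C_0d$. Then $\Lambda$ is diagonal and $\mathbb E\operatorname{tr}(\Sigma_*Y^{-1})=d$. The risks $R_0$ and $R_Y:=\mathbb ED(\Sigma_*\|Y)$ do not depend on $\Sigma_*$, and*
$$g:=R_0-R_Y=\big(1+O(d/n)\big)G-\big(1+O(d/n)\big)\frac p{2N}.\tag{3}$$

In particular $g\le2G$. In the regime of Theorem 2,
$$g=(\lambda-1+o(1))\frac p{2N}.\tag{4}$$

## C Proof of the sufficient conditions

**Proposition 1.** *There is an absolute constant $C_2\ge1$ with the following property. Let $N\ge n\ge C_0d$, and let $z\ge1$ satisfy*
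$$\Big(1-\frac1d\Big)\frac{p\,h(z)}2\ge\ln(C_2d^5L).\tag{5}$$
*Put $t=\frac{zp}{2(N-d)}$. Put $\kappa=1+C_2/d$ if $z\le2$, and $\kappa=C_2$ otherwise. If $\kappa t<g$, there is a chain of length $L$ with $R_{k-1}-R_k\ge(g-\kappa t)/L$ for all $k$ and $\Sigma_*$.*

Since $t<2G\le2d/C_0^2$, we may assume that $t/d$ is below any given absolute constant. Call $\mathcal Q\subset\mathbb S^d_{++}$ a *$\delta$-cover* if it is locally finite and $\min_{Q\in\mathcal Q}D(A\|Q)\le\delta$ for every $A$. The proof uses four claims.

**Claim 1 (covers with little confusion).** Let $m=C_1d^3$, with $C_1$ a large absolute constant. Let $q=1/(1024m^2)$ and $0<\delta_0\le d/200$. Let $K$ be a symmetric, lower semicontinuous, $[0,1]$-valued kernel that vanishes when $\varrho^2>\delta_0$. Suppose that $\int K(Q,\cdot)\,d\mu\le qV(\delta_0)$ for every $Q$. Then there is a $(1+19/d)\delta_0$-cover $\mathcal Q$ with
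$$\sum_{Q'\in\mathcal Q\setminus\{Q\}}K(Q,Q')\le\tfrac12\qquad\text{for all }Q\in\mathcal Q.\tag{6}$$

*Proof.* Let $\Pi$ be a Poisson process of intensity $m\mu/V(\delta_0)$. Call $x\in\Pi$ *good* if $\sum_{y\in\Pi\setminus\{x\}}K(x,y)\le\frac12$.

*Step 1 (one ball).* Fix $A$. Let $\mathcal B_A=\{x:D(A\|x)\le\delta_0\}$, and let $k(y)$ be the $\mu$-average of $K(\cdot,y)$ over $\mathcal B_A$. Then $k\le q$ and $\mathbb E\sum_{y\in\Pi}k(y)\le mq$. The Poisson exponential formula gives
$$\mathbb E\exp\Big(\sum_{y\in\Pi\setminus\mathcal B_A}k(y)/q\Big)\le e^{(e-1)m}.$$
So $\sum_{y\in\Pi\setminus\mathcal B_A}k(y)\le3mq$ except with probability $e^{-m}$. Also $\ell:=|\Pi\cap\mathcal B_A|$ lies in $[m/2,2m]$ except with probability $2e^{-m/8}$.

Condition on such an outside configuration and such an $\ell$. The inside points $x_1,\dots,x_\ell$ are i.i.d. uniform. If $x_j$ is not good, at least one of the following occurs:

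- $\sum_{y\in\Pi\setminus\mathcal B_A}K(x_j,y)>1/4$;
- $K(x_j,x_i)>1/(8m)$ for some $i<j$;
- $K(x_j,x_i)>1/(8m)$ for some $i>j$.

Reveal the points in increasing order for the first two types, and in decreasing order for the third. By Markov's inequality, each conditional probability is at most $\max\{12mq,16m^2q\}=1/64$. A given type therefore occurs at least $\ell/3$ times with probability at most $2^\ell64^{-\ell/3}=2^{-\ell}$. Hence
$$\mathbb P(\mathcal B_A\text{ contains no good point})\le6e^{-m/8}.\tag{7}$$

*Step 2 (a net).* Take a maximal $\tau$-separated set $\{A_i\}$ for $\varrho$, where $\tau^2=c\delta_0/d^3$. If $e^{s_j}$ are the relative eigenvalues of two matrices, then
$$\varrho^2=\tfrac12\sum_j\ln\cosh(s_j/2),\qquad D=\tfrac12\sum_jh(e^{s_j}).$$
Thus $D\le C\varrho^2$ when $\varrho\le1$. For small $c$, every $A$ therefore has an $i$ with $D(A\|A_i)\le\delta_0/d^3$. By Lemma 1(d), every $x\in\mathcal B_{A_i}$ then satisfies $D(A\|x)\le(1+19/d)\delta_0$.

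The sets $\{x:D(A_i\|x)\le\tau^2/4\}$ lie in disjoint open $\varrho$-balls of radius $\tau/2$. Apply Lemma 1(c) with $a=\tau^2/4$ and $b=25\delta_0$. It shows that at most $(Cd^3)^{p/2}$ net points lie within distance $4\sqrt{\delta_0}$ of a given one.

*Step 3 (all balls).* The event in (7) depends only on $\Pi$ within distance $2\sqrt{\delta_0}$ of $A$. We use the local lemma (Erdős & Lovász, 1975) in the following form. Suppose finitely many events each have probability at most $P$, and each is independent of the family of all but at most $\Delta\ge1$ others. If $4P\Delta\le1$, then with positive probability none occurs.

Since $p\ln(Cd^3)=O(d^3)$, the lemma applies when $C_1$ is large. For each $l$, some configuration thus has good points $Q_{l,i}\in\mathcal B_{A_i}$ for all $i\le l$. The balls are compact, so along a diagonal subsequence $Q_{l,i}\to Q_i$ for every $i$.

The set $\mathcal Q=\{Q_i\}$ is locally finite and is the required cover. Any finitely many distinct limits eventually have distinct approximants, so lower semicontinuity gives (6). □

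**Claim 2 (decoding).** Put $\eta=e^{-ph(z)/2}$. There is a $\delta$-cover $\mathcal Q$ such that $\hat Q:=\arg\min_{Q'\in\mathcal Q}D(S\|Q')$ satisfies
$$\mathbb P_{S\sim\mathcal W_N(Q)}(\hat Q\ne Q)\le2\eta\qquad\text{for all }Q\in\mathcal Q.$$
Here $t\le\delta\le Ct$, and $\delta\le(1+C/d)t$ if $z\le2$.

*Proof.* Define
$$J(Q,Q')=\mathbb P_{S\sim\mathcal W_N(Q)}\big(D(S\|Q')<D(S\|Q)<t\big),$$
$$K(Q,Q')=\min\Big\{1,\frac{J(Q,Q')+J(Q',Q)}\eta\Big\}.$$
Fatou's lemma shows that $K$ is lower semicontinuous. By Lemma 1(c), $K$ vanishes when $\varrho^2\ge t$, and so $\int K(Q,\cdot)\,d\mu\le200^{p/2}V(t)$. Since $p-d\ge p/3$, Lemma 1(b) shows that Claim 1 applies with $\delta_0=Ct$.

For $z\le2$ we use a sharper bound. Fubini's theorem and the two descriptions of $V$ give
$$\int J(Q,\cdot)\,d\mu=\int J(\cdot,Q)\,d\mu=\mathbb E\big[V(u_N)\mathbf 1\{u_N<t\}\big].$$
For $u<t$, Lemma 1(b) and $0\le z-1\le1$ give
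$$\frac{V(u)}{V(t)}\le e^{\frac{p-d}2(u/t-1)}\le e^{d/2}\,e^{(z-1)\frac p2(u/t-1)}.$$
Let $s=(z-1)p/(2t)=(N-d)(1-1/z)$. By Lemma 1(a), $\mathbb Ee^{su_N}=Z(N-s)/Z(N)\le z^{p/2}$. Both integrals of $J$ are therefore at most $e^{d/2}\eta V(t)$. So Claim 1 applies with
$$\delta_0=(2e^{d/2}/q)^{2/(p-d)}\,t\le(1+C/d)t.$$

In either case take $\delta=(1+19/d)\delta_0$. By (6), the truncation at $1$ in $K$ is inactive on distinct codewords. Hence $\sum_{Q'\ne Q}J(Q,Q')\le\eta/2$. Ties have probability zero, and $\mathbb P(u_N\ge t)\le\eta$. A union bound finishes the proof. □

**Claim 3 (unbiased rounding).** Let $\mathcal Q$ be a $\delta$-cover. For every $X\in\mathbb S^d_{++}$ there is a random codeword $[X]$ with
$$\mathbb E\,[X]^{-1}=X^{-1},\qquad\mathbb E\,D(A\|[X])\le D(A\|X)+\delta\quad\text{for all }A.$$

*Proof.* The function $\Phi(A)=\min_{Q\in\mathcal Q}\{D(A\|Q)-D(A\|X)\}$ is locally a minimum of finitely many affine functions. Their gradients are $(Q^{-1}-X^{-1})/2$. Since $\Phi(A)\le\delta-D(A\|X)$, it attains its maximum at some $A^\circ\in\mathbb S^d_{++}$.

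At $A^\circ$, some convex combination of the active gradients is zero. Use its weights as the law of $[X]$. The corresponding combination of affine functions is constant, and equals $\Phi(A^\circ)\le\delta$.

By Carathéodory's theorem, we may take the inverses of the support points to be affinely independent. There are countably many such supports, and choosing the first that works makes the rule measurable in $X$. □

Decoding errors are rare, but they create a bias that interacts with the teacher's much larger error. The next claim removes this bias exactly.

**Claim 4 (unbiased relaying).** For the cover of Claim 2, there is a randomized map $S\mapsto Q^+\in\mathcal Q$ such that, for every $Q\in\mathcal Q$ and $S\sim\mathcal W_N(Q)$,
$$\mathbb E(Q^+)^{-1}=Q^{-1},\qquad\mathbb ED(Q\|Q^+)\le\frac\delta{dL}.$$

*Proof.* Put $\tilde\eta=\eta^{1-1/d}$. By (5), $\tilde\eta\le1/(C_2d^5L)$.

*Step 1 (the size of an error).* Let $\Delta=D(Q\|\hat Q)$. The tail bound in Lemma 1(a) gives $\|u_N\|_{L^{2d}}\le Cp/N\le C\delta$. The variable $\operatorname{tr}(S^{-1}Q)$ is a sum of $d$ variables distributed as $N/\chi^2_{N-d+1}$. Its $L^{2d}$ norm is therefore at most $dN/(N-5d)\le Cd$.

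Lemma 1(d) and Cauchy–Schwarz give $\|D(Q\|S)\|_{L^d}\le Cd\delta$. Since $D(S\|\hat Q)\le\delta\le d$, Lemma 1(d) then gives $\|\Delta\|_{L^d}\le Cd^2\delta$. As $\Delta=0$ outside an event of probability at most $2\eta$, Hölder's inequality yields
$$\mathbb E\Delta\le Cd^2\delta\tilde\eta,\qquad\mathbb E\sqrt\Delta\le Cd\sqrt\delta\,\tilde\eta.$$
Write $\|H\|_Q=\|Q^{1/2}HQ^{1/2}\|_{\rm op}$. By Lemma 1(d), uniformly in $Q$,
$$\mathbb E\|\hat Q^{-1}-Q^{-1}\|_Q\le\beta:=Cd^3\tilde\eta\sqrt{\delta/d}.$$

*Step 2 (inverting the decoder).* Consider the Banach space of symmetric-matrix-valued functions on $\mathcal Q$ with norm $\|f\|=\sup_Q\|f(Q)\|_Q$. Define $(Pf)(Q)=\mathbb Ef(\hat Q)$. Since $\|H\|_Q\le\|H\|_{\hat Q}\|\hat Q^{-1}\|_Q$, we have
$$\|P-\mathrm{Id}\|\le\beta+4\eta\le\tfrac12$$
when $C_2$ is large. Let $\omega(Q)=Q^{-1}$ and $f=P^{-1}\omega$. Then $\|f-\omega\|\le2\|\omega-P\omega\|\le2\beta$.

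Put $\alpha=2\beta/\sqrt{\delta/d}\le Cd^3\tilde\eta\le1$, and define $X(Q)$ by
$$X(Q)^{-1}=Q^{-1}+\alpha^{-1}\big(f(Q)-Q^{-1}\big).$$
The eigenvalues of $X(Q)^{-1}Q$ lie within $\sqrt{\delta/d}\le\frac12$ of $1$, so $X(Q)$ is positive definite. Since $h(1+x)\le x^2$ for $|x|\le\frac12$, we also have $D(Q\|X(Q))\le\delta/2$.

Output $Q^+=\hat Q$ with probability $1-\alpha$, and $Q^+=[X(\hat Q)]$ otherwise. Then $\mathbb E[(Q^+)^{-1}\mid\hat Q]=f(\hat Q)$, whose mean is $Q^{-1}$. By Claim 3 and Lemma 1(d),
$$\mathbb ED(Q\|Q^+)\le\mathbb E\Delta+\alpha\big(16d(\mathbb E\Delta+\delta)+\delta\big)\le Cd^4\tilde\eta\,\delta\le\frac\delta{dL}.\qquad□$$

**Proof of Proposition 1.** Take $C_2$ large enough that $(1+1/d)\delta\le\kappa t$. Put $\gamma=(g-\delta)/L$, and choose $s_k\ge1$ with $\frac d2h(1/s_k)=(L-k)\gamma$.

Student $k$ outputs $\Sigma_k=s_kQ_k$. The first student takes $Q_1=[Y]$. Student $k+1$ obtains $Q_{k+1}$ by applying Claim 4 to $S_{k+1}/s_k\sim\mathcal W_N(Q_k)$.

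The matrices $Y^{-1},Q_1^{-1},Q_2^{-1},\dots$ form a martingale. Hence $\mathbb E\operatorname{tr}(\Sigma_*Q_k^{-1})=d$, and so
$$R_k=\mathbb ED(\Sigma_*\|Q_k)+\tfrac d2h(1/s_k)=\mathbb ED(\Sigma_*\|Q_k)+(L-k)\gamma.$$
Claim 3 gives $R_1\le R_Y+\delta+(L-1)\gamma=R_0-\gamma$. For $k\ge1$, apply (2) to $(\Sigma_*,Q_k,Q_{k+1})$. The cross term has conditional mean zero, so
$$R_k-R_{k+1}=\gamma-\mathbb ED(Q_k\|Q_{k+1})\ge\frac{g-(1+1/d)\delta}L\ge\frac{g-\kappa t}L.\qquad□$$

**Proof of Theorem 1(2).** Condition (5) holds with $z=C'(1+d^{-2}\ln L)$ for an absolute constant $C'$. If the constant in the budget is large, then $g\ge G/2$ by (3), and $\kappa t\le G/4$. Each student gains at least $G/(4L)$. □

**Existence in Theorem 2.** If $\lambda>1$, then $g>0$ eventually, so $Y$ is a progressive chain of length one.

If $2<\lambda\le3$, fix $1<z<\lambda-1$. By (4), $\kappa t<g$ eventually. The largest $L$ allowed by (5) satisfies $d^{-2}\ln L\to h(z)/4$. Letting $z\uparrow\lambda-1$ gives $\liminf d^{-2}\ln L^*\ge h(\lambda-1)/4$, which is the right side of (1). □

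## D Proof of the necessary conditions

Put $\xi(b)=3db+d\sqrt{db}$.

**Proposition 2.** *Let $N\ge n\ge C_0d$, and suppose that a safe chain of length $L\ge1$ exists. Then $g\ge0$.*

*If $L\ge2$, then for all $M\in(d,N]$, $w\in(0,1]$, $b>0$ and $0\le b_1<b_2$,*
$$1-\frac ga\le\frac gb+\mathbb P\big(u_M\notin[b_1,b_2]\big)+\mathbf 1_{\{M<N\}}\sqrt{\frac\Gamma{L-1}}+e^{\xi(b)+\xi(b_2)-Mb_1}(ew)^{p/2},\tag{8}$$
*where $a=wp/(2M)$ and $\Gamma=(M/N)^{p/2}e^{(N-M)b_2}$.*

*Proof.* Identify $\mathbb S^d_{++}$, through Cholesky factors, with the group $\mathcal T$ of lower triangular matrices with positive diagonal. Then $d\mu(x)=2^d\prod_ix_{ii}^{-i}\,dx$ is a left Haar measure. A right Haar measure is $\nu=\chi\mu$, where $\chi(x)=\prod_ix_{ii}^{2i-d-1}$ is a homomorphism.

The group $\mathcal T$ is solvable, hence amenable. By Emerson & Greenleaf (1967), for every compact $\mathcal K\ni I$ and $\varepsilon>0$, some compact $F$ of positive measure satisfies $\nu(F\mathcal K)\le(1+\varepsilon)\nu(F)$. Exhausting $\mathcal T$ by compact sets, choose $F_j$ with
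$$\nu(F_j\mathcal K)/\nu(F_j)\to1\qquad\text{for every compact }\mathcal K\ni I.\tag{9}$$
Let $\pi_j$ be $\nu$ normalized on $F_j$. Let $\mathbb P_j$ denote the following experiment. Draw $y\sim\pi_j$, set $Y=yy^\top$ and $U=y\Lambda^{-1/2}$, and run the students from $S_1=UU^\top$.

*Step 1 (every student stays near $Y$).* We show that
$$\limsup_j\mathbb E_j\min\{r,D(Y\|\Sigma_k)\}\le g\qquad\text{for all }r>0\text{ and }1\le k\le L.\tag{10}$$

In the original model, draw $\theta\sim\pi_j$ and put $y=\theta B\Lambda^{1/2}$. By (9) and dominated convergence, the law of $(y,B)$ is within $o(1)$ in total variation of $\pi_j\otimes\operatorname{Law}(B)$. Given $(y,B)$, the law of the students depends only on $y$.

The loss of student $k$ is $D(B^{-1}B^{-\top}\|W)$, where $W=U^{-1}\Sigma_kU^{-\top}$. Define
$$\Psi_H(W)=\mathbb E_B\min\{H,D(B^{-1}B^{-\top}\|W)\}.$$
Safety and the total variation estimate give $\limsup_j\mathbb E_j\Psi_H(W)\le R_0$ for every $H$.

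The function $\Psi_H$ is continuous and tends to $H$ as $W$ leaves compact sets. As $H\uparrow\infty$, it increases to $R_Y+D(\Lambda\|W)$, by (2). Dini's theorem on the one-point compactification shows that
$$\min\{\Psi_H(W),R_Y+r\}\to R_Y+\min\{r,D(\Lambda\|W)\}$$
uniformly in $W$. Since $D(\Lambda\|W)=D(Y\|\Sigma_k)$, (10) follows. In particular, $g\ge0$ and $\limsup_j\mathbb P_j(D(Y\|\Sigma_k)>r)\le g/r$.

*Step 2 (some generation tolerates more noise).* Let $\mathcal A=\{D(Y\|\Sigma_L)\le a\}$. Using the transition kernels of the chain, define
$$f_k(Y,\Sigma_k)=\mathbb P_j(\mathcal A\mid Y,\Sigma_k),\qquad f'_k(Y,S_{k+1})=\mathbb P_j(\mathcal A\mid Y,S_{k+1}).$$
By the Markov property, $f_1,f_1',f_2,f_2',\dots$ is a $[0,1]$-valued martingale. Its increments are orthogonal. So some $k\le L-1$, which may depend on $j$, satisfies
$$\mathbb E_j(f'_k-f_k)^2\le\frac1{L-1}.$$

Given $(Y,\Sigma_k)$, draw $S'\sim\mathcal W_M(\Sigma_k)$. Let
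$$\mathcal E=\big\{D(Y\|\Sigma_k)\le b,\ \ b_1\le D(S'\|\Sigma_k)\le b_2\big\}.$$
On $\mathcal E$, the density ratio of $\mathcal W_M(\Sigma_k)$ to $\mathcal W_N(\Sigma_k)$ is at most $\Gamma$, by Lemma 1(a). Hence
$$\mathbb E_j\big[(f'_k(Y,S')-f_k(Y,\Sigma_k))^2\mathbf 1_{\mathcal E}\big]\le\frac\Gamma{L-1}.$$
Since $\mathbb P_j(\mathcal A)=\mathbb E_jf_k$, Cauchy–Schwarz gives
$$\mathbb P_j(\mathcal A)\le\mathbb P_j(\mathcal E^c)+\sqrt{\frac\Gamma{L-1}}+\mathbb E_j\big[f'_k(Y,S')\mathbf 1_{\mathcal E}\big].\tag{11}$$
If $M=N$, then $\mathbb P_j(\mathcal A)=\mathbb E_jf'_k(Y,S')$, and the square root can be omitted.

*Step 3 (a noisy sample cannot locate $Y$).* Suppose $x\in\mathcal T$ satisfies $D(xx^\top\|I)\le b$. Then $\sum_ih(x_{ii}^2)\le2b$. Inequality (12) in § E gives $|\ln s|\le3h(s)+\sqrt{2h(s)}$, so
$$|\ln\chi(x)|\le\frac d2\sum_i|\ln x_{ii}^2|\le\xi(b).$$

Let $T$ and $v$ be the Cholesky factors of $\Sigma_k$ and $S'$. Apply this bound to $T^{-1}y$ and to $T^{-1}v$. On $\mathcal E$ we obtain three facts:

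- $\chi(y)\le e^{\xi(b)+\xi(b_2)}\chi(v)$;
- $y^{-1}v$ lies in a compact set $\mathcal K\ni I$ that does not depend on $j$;
- the conditional $\mu$-density of $v$ is at most $e^{-Mb_1}/Z(M)$.

Therefore
$$\mathbb E_j\big[f'_k(Y,S')\mathbf 1_{\mathcal E}\big]\le\frac{e^{\xi(b)+\xi(b_2)-Mb_1}}{Z(M)\,\nu(F_j)}\int_{F_j\mathcal K}\bigg[\int f'_k(yy^\top,vv^\top)\,d\mu(y)\bigg]d\nu(v).$$
The law of $\Sigma_L$ given $S_{k+1}$ does not depend on $Y$. So the inner integral equals $V(a)$. By the definition of $Z$ and Lemma 1(a),
$$V(a)\le e^{aM/w}Z(M/w)\le(ew)^{p/2}Z(M).$$
Insert these bounds in (11), and let $j\to\infty$ using (9) and (10). This proves (8). □

**Proof of Theorem 1(1).** Students may discard samples, so a safe chain with $N\le n$ would give one with budget $n$. At that budget, (3) gives $g<0$ when $C_0$ is large, contradicting Proposition 2. Hence $N>n$, and $g\ge0$ yields $NG\ge p/4$. This settles $L=1$.

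For $L\ge2$, apply (8) with
$$w=\frac1{100},\qquad M=\frac p{4000G},\qquad b=a=20G,\qquad b_1=0,\qquad b_2=\frac{10p}M=40000G.$$
For large $C_0$ we have $2d\le M<N$ and $\xi(b)+\xi(b_2)\le Cd^3/n\le p/2$.

The left side of (8) is at least $0.9$. The first term on the right is at most $0.1$, and so is the second, by Markov's inequality. The last is at most $(e^2/100)^{p/2}\le0.1$. Thus
$$L-1\le3\Gamma\le3e^{40000NG}.$$
Together with $NG\ge p/4$, this gives $d^2+\ln L\le CNG\le CNd^3/n^2$. □

**Impossibility in Theorem 2.** Consider any sequence of safe chains with $L\ge2$. Fix $z\ge1$ with $z>\lambda-1$, and fix $\varepsilon>0$ with $(\lambda-1)/z<1-2\varepsilon$. Apply (8) with
$$M=\frac Nz,\qquad w=1-2\varepsilon,\qquad b=\sqrt{Gd},\qquad b_1=\frac{(1-\varepsilon)p}{2M},\qquad b_2=\frac{(1+\varepsilon)p}{2M}.$$

By (4), the left side tends to $1-\frac{\lambda-1}{z(1-2\varepsilon)}>0$. Since $G=o(d)$, we have $g/b\to0$ and $\xi(b)+\xi(b_2)=o(d^2)$. The second term on the right tends to zero by Lemma 1(a). The last term equals
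$$e^{o(d^2)}\big((1-2\varepsilon)e^\varepsilon\big)^{p/2}\to0.$$
So the square-root term must stay bounded away from zero.

If $\lambda<2$, take $z=1$. That term is then absent, a contradiction. Hence eventually no safe chain has two students.

If $\lambda>2$, we obtain
$$\ln L\le\ln\Gamma+O(1)=\frac p2\big(h(z)+\varepsilon(z-1)\big)+O(1).$$
Letting $\varepsilon\downarrow0$ and then $z\downarrow\lambda-1$ gives $\limsup d^{-2}\ln L\le h(\lambda-1)/4$. With § C, this completes the proof of Theorem 2. □

## E Miscellaneous

**Proof of Lemma 1.**

(a) The Wishart log-determinant formula gives
$$-(\ln Z)'(M)=\mathbb Eu_M=\frac12\sum_{i=1}^d\Big[\ln\frac M2-\psi\Big(\frac{M+1-i}2\Big)\Big].$$
For $x>\frac12$, the digamma function satisfies $\ln(x-\frac12)<\psi(x)<\ln x-\frac1{2x}$. So the $i$th bracket lies between $i/M$ and $i/(M-d)$. Summing proves the bounds on $\mathbb Eu_M$, and integrating in $M$ proves those on $Z$.

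The tail bounds are Chernoff bounds based on $\mathbb Ee^{su_M}=Z(M-s)/Z(M)$. Take $s=(M-d)(1-1/z)$ for the upper tail and $s=M(1-1/z)$ for the lower tail.

(b) In Cholesky coordinates, $2D(xx^\top\|I)=\sum_{i>j}x_{ij}^2+\sum_ih(x_{ii}^2)$. The density of $\mu$ depends only on the diagonal. Integrating out the $p-d$ other entries expresses $V(t)$ as a mixture of the functions $(2t-H)_+^{(p-d)/2}$ with $H\ge0$. Each is continuous and satisfies the stated inequality.

(c) Let $A_\circ=2(A^{-1}+A'^{-1})^{-1}$. Direct expansion gives
$$\tfrac12\big[D(S\|A)+D(S\|A')\big]=D(S\|A_\circ)+\varrho(A,A')^2,$$
which proves the first assertion. Multiply by $-M$, exponentiate, and integrate over $S$ and $A'$ to obtain
$$\int e^{-M\varrho(A,A')^2}d\mu(A')=\frac{Z(M/2)^2}{Z(M)}.$$

Take $M=p/b\ge4d$. By (a), $Z(M/2)\le3^{p/2}Z(M)$. The ball in question therefore has measure at most $(3e)^pZ(M)$.

Now let $M'=d+p/a$. Then $\mathbb Eu_{M'}\le a/2$, so Markov's inequality gives $V(a)\ge Z(M')/2$. By (a), $Z(M)\le(4b/(3a))^{p/2}Z(M')$. The result follows from $2(12e^2)^{p/2}\le200^{p/2}$.

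(d) We have $h(x)=\int_1^x(1-1/s)\,ds\ge(x-1)^2/(2\max\{1,x\})$. Consequently,
$$|x-1|\le2h(x)+\sqrt{2h(x)}.\tag{12}$$
Applying (12) to the eigenvalues of $A'^{-1}A$ gives the Frobenius bound. The bound on $D(A'\|A)$ follows from $h(1/x)\le h(x)\max\{1,1/x\}$.

For the third bound, take $A'=I$ in (2) and apply Cauchy–Schwarz to the trace. If, say, $b\le d$, the product term is at most $3\sqrt d(a+b)+12da$. This gives the final assertion. □

**Proof of Lemma 2.** By congruence,
$$D(\Sigma_*\|\Sigma_0)=D(B_0^{-1}B_0^{-\top}\|I),\qquad D(\Sigma_*\|Y)=D(B^{-1}B^{-\top}\|\Lambda).$$
So both risks are constant. Likewise $\mathbb E\operatorname{tr}(\Sigma_*Y^{-1})=\mathbb E\operatorname{tr}(\Lambda^{-1}B^{-1}B^{-\top})=d$.

Let $T$ be the Cholesky factor of a $\mathcal W_M(I)$ matrix. By Bartlett's decomposition its entries are independent, with $MT_{ii}^2\sim\chi^2_{M-i+1}$ and $T_{ij}\sim\mathcal N(0,1/M)$ for $i>j$. The rows of $T^{-1}$ satisfy
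$$(T^{-1})_{i\cdot}=\frac1{T_{ii}}\Big(e_i^\top-\sum_{j<i}T_{ij}(T^{-1})_{j\cdot}\Big).$$
For diagonal $A$, the matrix $A'=\mathbb E[T^{-1}AT^{-\top}]$ is diagonal by sign symmetry. The row recursion gives
$$A'_{ii}=\frac{MA_{ii}+\sum_{j<i}A'_{jj}}{M-i-1}.\tag{13}$$

With $M=n$ and $A=I$, the solution is
$$m_i=\frac{n(n-1)}{(n-i)(n-i-1)}=1+\frac{2i}n\big(1+O(d/n)\big).$$
With $M=N$ and $A=\operatorname{diag}(m_i)$, the solution is $\Lambda$. Since (13) is linear and monotone in $A$, and $N\ge n$, we have $\Lambda_{ii}=1+O(d/n)$. Substituting this back into (13) gives
$$\ln\frac{\Lambda_{ii}}{m_i}=\frac{2i}N\big(1+O(d/n)\big).$$

Finally, $\mathbb E\ln\det(B_1B_1^\top)=-2\mathbb Eu_N$. Subtracting the two risks yields
$$g=\frac12\sum_ih(m_i)-\frac12\sum_i\ln\frac{\Lambda_{ii}}{m_i}+\mathbb Eu_N.$$
Up to factors $1+O(d/n)$, the three terms are $\sum_ii^2/n^2=G$, $-p/N$ and $p/(2N)$. This proves (3). □
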